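# Bayesian Variable Selection Under Sample Selection with Singular Information or Boundary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heckman model accounts for outcomes missing not at random through a correlation $\rho$ between an outcome equation and a selection equation. The available Bayes factor rates for this model require a compact parameter space and a unique interior maximizer of the expected log-likelihood, with non-singular Hessian. These requirements fail at $\rho=\pm1$ and can fail at $\rho=0$. We derive the rates of exact Bayes factors on the unrestricted parameter space, for a fixed number of covariates, under a local prior and three non-local priors. If the model is correct and the covariates are non-collinear with finite sixth moments, the rates are explicit and selection is consistent at every parameter value. For fixed prior dispersions, the Bayes factor for one spurious coefficient then has order $n^{-1/4}$, $n^{-1/2}$ or $n^{-1}$ under the $g$-prior, and $n^{-3/4}$, $n^{-3/2}$ or $n^{-3}$ under the moment prior. Under misspecification, we obtain rates when the maximizer is unique and posterior concentration when it is not. This requires moment, rank and non-separation assumptions and a local condition, which we call stability in the interior and sharpness on the boundary. Without stability, selection can be inconsistent.

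**Keywords:** Bayes factors, local priors, non-local priors, non-regular models, sample selection models.

## 1 Introduction

When the chance of observing an outcome depends on its value, a regression fitted to the complete cases is generally biased. The model of Heckman (1979) adds a probit equation for selection, whose error has correlation $\rho$ with the outcome error. The information about $\rho$ depends on which covariates enter each equation. Variable selection therefore compares models in which $\rho$ may be learned at different speeds.

Ogundimu (2022) and Iqbal et al. (2023) select variables in this model with the Adaptive LASSO and with spike-and-slab priors, respectively. The work closest to ours is Iqbal et al. (2025). Building on Johnson and Rossell (2010) and Rossell and Rubio (2018, 2023), they give rates for Laplace-approximated Bayes factors under misspecification, and deduce consistency. In their Proposition 1, each spurious coefficient costs a factor $n^{-1/2}$ under a local prior and $n^{-3/2}$ under the moment (MOM) prior. They assume that every candidate model has a compact parameter space and a unique, interior, non-degenerate maximizer. They leave the exponential and inverse moment priors (eMOM, iMOM) open.

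These assumptions exclude some simple situations. Suppose that $\rho=0$ and that selection depends only on a binary covariate with no effect on the outcome. The candidate model that adds this covariate to the outcome equation then has singular information. Such singularities, and the slow estimation rates they cause, were studied by Lee and Chesher (1986) and Rotnitzky et al. (2000). Song (2026) obtains minimax rates for support recovery near them, for a correct model with $|\rho|$ bounded away from one. A different problem arises at $|\rho|=1$, where the density of the observed outcome has a jump at a parameter-dependent point. Jumps lead to estimation at rate $n$ (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004), and Bochkina and Green (2014) describe posteriors at boundary maximizers of misspecified models. These works do not give Bayes factor rates for sample selection models. Singular learning theory (Watanabe, 2009, 2010) gives the form of the marginal likelihood under analyticity assumptions, but its exponents must be found model by model, and it does not cover jumps.

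We extend the rates of Iqbal et al. (2025) to exact Bayes factors, the unrestricted parameter space, and the eMOM and iMOM priors. The dimension remains fixed. Singular and boundary maximizers are allowed under a local condition, which needs to be checked in the full model only. We verify this condition at every parameter value of a correctly specified model, and find rates both slower and faster than the regular ones. We also show that boundary maximizers persist under small bounded changes of the density, and that consistency can fail when the local condition is dropped.

Sections 2 and 3 set out the model and the priors. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Sample selection models

Let $v$ consist of the constant 1 and all candidate covariates. Let $x$ and $w$ be subvectors of $v$, possibly overlapping, both containing the constant. The model is

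$$\tau y^*=x^\top\theta+\epsilon_1,\qquad s=1\{w^\top\alpha+\epsilon_2>0\},\tag{1}$$

where $\tau>0$ and $(\epsilon_1,\epsilon_2)$ is standard bivariate normal with correlation $\rho\in[-1,1]$, independent of $v$. The outcome $y=y^*$ is seen only if $s=1$, so an observation is $u=(s,sy,v)$.

Write $\xi=(\alpha,\theta,\tau)$, $\eta=(\xi,\rho)$, $a=w^\top\alpha$ and $e=\tau y-x^\top\theta$. The log-likelihood of one observation is

$$m(\eta;u)=m_0(\xi;u)+s\log\Phi\Big(\frac{a+\rho e}{\sqrt{1-\rho^2}}\Big),\qquad m_0(\xi;u)=(1-s)\log\Phi(-a)+s\log\{\tau\phi(e)\}.$$

We set $\Phi(z/0)=1\{z\ge0\}$, which makes $m$ upper semicontinuous in $\eta$. The sums of $m$ and $m_0$ over the sample are $\ell$ and $\ell_0$, and $\lambda=\phi/\Phi$ is the inverse Mills ratio. For fixed $\rho$, $m$ is concave in $\xi$ (Olsen, 1982).

## 3 Bayesian variable selection

### 3.1 Formulation

Let $\omega$ collect the entries of $\theta$ and $\alpha$ other than the intercepts. A model $\gamma$ is a set of entries of $\omega$ left free, the others being zero. It has $p_\gamma$ outcome and $q_\gamma$ selection coefficients, and $d_\gamma=p_\gamma+q_\gamma$. Let $\bar d_\gamma$ be the number of *distinct* covariates in its two equations. The vectors $x_\gamma$, $w_\gamma$ and $v_\gamma$ retain the constant and the covariates used by $\gamma$. The *support* of $\eta$ is the set of non-zero entries of $\omega$.

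The marginal likelihood and Bayes factor are

$$p(\mathbf y,\mathbf s\mid\gamma)=\int e^{\ell(\eta)}\pi(\eta\mid\gamma)\,d\eta,\qquad B_{\gamma,\gamma'}=\frac{p(\mathbf y,\mathbf s\mid\gamma)}{p(\mathbf y,\mathbf s\mid\gamma')}.$$

The prior on models is fixed and positive, for example Beta-Binomial.

### 3.2 Priors on the model parameters

As in Iqbal et al. (2025), the prior is a product, with normal intercepts, a Gamma prior on $\tau$, and $\pi(\rho)\propto(1+\rho)^{\beta_--1}(1-\rho)^{\beta_+-1}$ for some $\beta_\pm>0$. For the outcome coefficients we consider:

- the local $g$-prior $N\{0,g^On_O(X_\gamma^\top X_\gamma)^{-1}\}$, where $n_O$ counts the observed outcomes and $X_\gamma$ is the design matrix;
- the MOM prior, with factors $(\omega_i^2/g^O)N(\omega_i;0,g^O)$;
- the eMOM and iMOM priors (Johnson and Rossell, 2010; Rossell and Telesca, 2017), with factors proportional to $e^{-g^O/\omega_i^2}N(\omega_i;0,g^O)$ and $\omega_i^{-2}e^{-g^O/\omega_i^2}$.

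The selection coefficients receive the same type of prior, with their own design matrix and $(g^S,n)$ in place of $(g^O,n_O)$. For the local and MOM priors the dispersions may be non-decreasing in $n$. We set $\iota=0$ and $\iota=1$ for these two priors, respectively, and

$$W_\gamma=\{(g^O)^{p_\gamma}(g^S)^{q_\gamma}\}^{-1/2-\iota}.$$

For the eMOM and iMOM priors the dispersions are fixed and $W_\gamma=1$.

With the default $\beta_\pm=1/2$, the posterior density is unbounded as $|\rho|\to1$. There is then no global mode for a Laplace approximation, which is one reason to study the integral itself.

## 4 Theoretical results

### 4.1 Assumptions

The observations are independent with common law $F_0$, which need not follow (1). The dimension of $v$ is fixed. We assume:

**A1.** $E|u|^4<\infty$.

**A2.** The matrices $E[vv^\top]$ and $E[s(x^\top,y)^\top(x^\top,y)]$ are non-singular, and there is no separation: $P\{(2s-1)w^\top\alpha<0\}>0$ for all $\alpha\ne0$.

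Let $M=Em$ and $M_0=Em_0$. By Lemma 1 in the Appendix, $M$ attains its maximum $M^*_\gamma$ in each model $\gamma$, possibly at $|\rho|=1$. Fix a maximizer $\eta^*=(\xi^*,\rho^*)$ in $\gamma$. We call $i\in\gamma$ *null* if $\omega_i^*=0$.

**Interior maximizers.** Suppose $|\rho^*|<1$. The *ridge* $\xi(\delta)$ is the maximizer of $M(\cdot,\rho^*+\delta)$ in model $\gamma$. We say that $\eta^*$ has *order* $k$, an even integer, if $E|u|^k<\infty$ and

$$M(\eta^*)-M(\xi(\delta),\rho^*+\delta)=c_0\delta^k+o(\delta^k),\qquad c_0>0.$$

It is *stable* if, in addition, for almost every $u$,

$$m(\xi(\delta),\rho^*+\delta;u)-m(\eta^*;u)=O(|\delta|^{k/2})\qquad(\delta\to0).$$

Order 2 means that the Hessian of $M$ is non-singular, and stability is then automatic. Stability is a version, along the ridge, of the renormalizability condition of Watanabe (2010). For null $i$, let $o_i$ be the smaller of $k/2$ and the order of the zero of $\omega_i(\delta)$ at $\delta=0$. Define

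$$\Lambda_\gamma=\frac{d_\gamma+3}{2}+\frac1k,\qquad \nu_i=\frac{2o_i}{k}.\tag{2}$$

**Boundary maximizers.** Suppose $\rho^*=1$; the case $\rho^*=-1$ follows by changing the signs of $y$, $\theta$ and $\rho$. Since $M(\eta^*)$ is finite, $R=a^*+e^*\ge0$ almost surely on $\{s=1\}$. For an increment $h$ of $\xi$, define $b(h)$ by

$$w_\gamma^\top h_\alpha-x_\gamma^\top h_\theta+h_\tau y=(h_\tau/\tau^*)R+b(h)^\top v_\gamma .$$

The map $b$ is linear and onto. Small increments in its kernel preserve $a+e\ge0$, so that $M=M_0$ along them. Hence $\nabla M_0(\xi^*)^\top h=-G^\top b(h)$ for a unique vector $G$.

We call $\eta^*$ *sharp* if the following three conditions hold:

1. $E[(1-s)w_\gamma w_\gamma^\top]$ is non-singular.
2. $P(s=1,R\in dr\mid v)$ has a uniformly bounded density $f(r\mid v)$, with a limit $f_0(v)$ as $r\downarrow0$.
3. For all $(b,t)\neq0$ with $t\ge0$, and with the convention $0\cdot\infty=0$,

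$$D(b,t):=-G^\top b+E\Big[f_0(v)\int_0^\infty\log\Phi\Big(\frac{r+b^\top v_\gamma}{t}\Big)dr\Big]<0.$$

For $t>0$, $D$ is a one-sided directional derivative of $M$, with $t=\sqrt{1-\rho^2}/\rho$ as coordinate. Condition 3 is thus the strict form of the first-order condition for a maximum. For $\rho^*=\pm1$ define

$$\Lambda_\gamma=\frac{d_\gamma+\bar d_\gamma+4}{2}+2\beta_\pm,\qquad \nu_i=\begin{cases}1&\text{if the covariate of }\omega_i\text{ is in both equations of }\gamma,\\2&\text{otherwise.}\end{cases}\tag{3}$$

A maximizer is *admissible* if it is stable or sharp. We write $X_n\asymp_pY_n$ if, with probability tending to one, the ratio is positive, and its logarithm is $O_p(1)$.

### 4.2 Bayes factor rates

The following is our main result. The exponents $\nu_i$ are those of model $\gamma$.

**Proposition 1.** *Assume A1–A2. Suppose that the full model has a unique maximizer $\eta^*$, that it is admissible, and that its support is $\gamma^*$.*

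*(i) Overfitted models. If $\gamma^*\subsetneq\gamma$, then $\eta^*$ is admissible in both models and $\Lambda_\gamma>\Lambda_{\gamma^*}$. Under the local and MOM priors,*

$$\log B_{\gamma,\gamma^*}=-\Big(\Lambda_\gamma-\Lambda_{\gamma^*}+\iota\sum_{i\ \mathrm{null}}\nu_i\Big)\log n+\log\frac{W_\gamma}{W_{\gamma^*}}+O_p(1).\tag{4}$$

*Under the eMOM and iMOM priors, $-\log B_{\gamma,\gamma^*}\asymp_pn^{\nu/(1+\nu)}$, where $\nu=\max_{i\ \mathrm{null}}\nu_i$.*

*(ii) Non-overfitted models. If $\gamma^*\not\subset\gamma$, then $M^*_\gamma<M^*_{\gamma^*}$ and, under all four priors,*

$$\log B_{\gamma,\gamma^*}=-n(M^*_{\gamma^*}-M^*_\gamma)+\log(W_\gamma/W_{\gamma^*})+o_p(n).$$

*If also $\gamma$ has a unique maximizer $\eta^*_\gamma$, and it is admissible, then under the local and MOM priors $\log B_{\gamma,\gamma^*}$ equals $\ell(\eta^*_\gamma)-\ell(\eta^*)$ plus the right side of (4).*

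When $k=2$, we have $\Lambda_\gamma-\Lambda_{\gamma^*}=(d_\gamma-d_{\gamma^*})/2$ and $\nu_i=1$. Then (4) is the rate in Proposition 1(i) of Iqbal et al. (2025). In this regular case the local and MOM expansions also hold for their Laplace approximation (Appendix A.3).

Part (ii) corrects the remainder in their Proposition 1(ii), where $\ell(\eta_\gamma^*)-\ell(\eta^*)$ is replaced by its mean with error $O_p(1)$. By the central limit theorem, that error has exact order $n^{1/2}$ whenever $m(\eta^*_\gamma;u)-m(\eta^*;u)$ has positive variance. Their leading term is unaffected.

### 4.3 Correct model specification

For a correct model no local condition has to be assumed. Given $\gamma\supsetneq\gamma^*$, put $\Delta=d_\gamma-d_{\gamma^*}$ and distinguish three cases.

- *Boundary:* $|\rho^*|=1$. Let $\bar\Delta=\bar d_\gamma-\bar d_{\gamma^*}$ count the new covariates, of which $\Delta_1$ enter only one equation.
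- *Collinear:* $\rho^*=0$, and $\lambda(w^\top\alpha^*)$ is almost surely a linear combination of $x_\gamma$ but not of $x_{\gamma^*}$. Let $\Delta_\lambda$ count the covariates outside $x_{\gamma^*}$ with non-zero weight in it.
- *Standard:* all other cases, including data missing completely at random.

**Proposition 2.** *Let $F_0$ follow (1) with any parameter $\eta^*$, $\rho^*\in[-1,1]$. Suppose that $E|v|^6<\infty$ and $E[vv^\top]$ is non-singular. Then the hypotheses of Proposition 1 hold. For fixed dispersions and $\gamma\supsetneq\gamma^*$, we have $B_{\gamma,\gamma^*}\asymp_pn^{-r_L}$ under the local prior, $B_{\gamma,\gamma^*}\asymp_pn^{-r_M}$ under the MOM prior, and $-\log B_{\gamma,\gamma^*}\asymp_pn^{r_E}$ under the eMOM and iMOM priors, where:*

| Case | $r_L$ | $r_M$ | $r_E$ |
|---|---|---|---|
| Standard | $\Delta/2$ | $3\Delta/2$ | $1/2$ |
| Collinear | $\Delta/2-1/4$ | $(3\Delta-\Delta_\lambda)/2-1/4$ | $1/3$ if $\Delta_\lambda=\Delta$, else $1/2$ |
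| Boundary | $(\Delta+\bar\Delta)/2$ | $(3\Delta+\bar\Delta)/2+\Delta_1$ | $2/3$ if $\Delta_1>0$, else $1/2$ |

The binary example of Section 1 is collinear, with $\Delta=\Delta_\lambda=1$. Evidence for its valid exclusion restriction grows like $n^{1/4}$ under the local prior and $n^{3/4}$ under the MOM prior, the square roots of the regular rates.

Boundary maximizers are not confined to data generated with perfectly correlated normal errors.

**Proposition 3.** *Let $F_1$ be as in Proposition 2, with $\rho=1$. There is $\varepsilon>0$ with the following property. If $L=dF_0/dF_1$ is continuous in $y$ and $|L-1|\le\varepsilon$, then $F_0$ satisfies the hypotheses of Proposition 1, with $\rho^*=1$.*

### 4.4 Model selection consistency

The next result does not require uniqueness. This matters when the observed outcome is symmetric about a linear function of $x$, since maximizers with $\rho\ne0$ then come in pairs.

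**Corollary 1.** *Assume A1–A2, that every maximizer in the full model is admissible, and that $\log g^O$ and $\log g^S$ are $o(n)$. Under each of the four priors, the posterior probability of the set of supports of these maximizers tends to one in probability. In particular, $\pi(\gamma^*\mid\mathbf y,\mathbf s)\to1$ in probability if they share a support $\gamma^*$, as in Propositions 2 and 3.*

Stability cannot be omitted, even when the maximizer is unique and interior.

**Proposition 4.** *Take the local or MOM prior, with fixed dispersions.*

*(i) Assume A1–A2. Suppose that the full model has a unique maximizer, which is interior, of finite order and not stable, but is stable in its support $\gamma^*$. Then $\liminf_nP\{\pi(\gamma^*\mid\mathbf y,\mathbf s)<\varepsilon\}\ge1/2$ for all $\varepsilon>0$.*

*(ii) There is such an $F_0$, with one three-valued covariate, probit selection and heteroscedastic normal outcomes, for which $\pi(\gamma^*\mid\mathbf y,\mathbf s)\to0$ in probability.*

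## 5 Discussion

In a sample selection model, the number of extra coefficients does not determine the penalty for overfitting. A coefficient that absorbs the inverse Mills ratio makes $\rho$ harder to learn and is penalized less. At $|\rho|=1$, a new covariate moves the edge of the support and is penalized more. Non-local priors improve on the local rate in every case covered by Proposition 1(i).

The results are pointwise in $F_0$ and concern a fixed number of covariates. Under misspecification they do not cover interior maximizers without a finite order, or boundary maximizers that are not sharp. We also make no claim about the Laplace approximation at singular or boundary maximizers. A fast approximation that reproduces the rates in those cases would be useful.

## Appendix: Proofs

The positive constants $c$ and $C$ may change between occurrences. Bounds involving the data hold with probability tending to one.

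### A.1 Global bounds

We have $\lambda'(a)=-\lambda(a)\{a+\lambda(a)\}\in(-1,0)$ and $\lambda''>0$ (Sampford, 1953). For $i\ge2$, $\lambda^{(i)}(a)$ is a cumulant of the standard normal law truncated to $(-a,\infty)$. This law is log-concave with variance below one, so $\lambda^{(i)}$ is bounded. By the chain rule, on compact subsets of $\{|\rho|<1\}$,

$$|\nabla^im(\eta;u)|\le C(1+|u|)^{\max(2,i)},\tag{5}$$

and likewise for $m_0$. With $h_e=h_\tau y-x^\top h_\theta$ and $z=(a+\rho e)/\sqrt{1-\rho^2}$,

$$-h^\top\nabla^2_\xi m\,h=(1-s)|\lambda'(-a)|(w^\top h_\alpha)^2+s\Big\{h_e^2+\frac{h_\tau^2}{\tau^2}+\frac{|\lambda'(z)|}{1-\rho^2}(w^\top h_\alpha+\rho h_e)^2\Big\}.$$

Hence $\nabla_\xi^2M$ is negative definite by A2. Dropping the last term shows that $\nabla^2M_0$ is negative definite under the first sharpness condition.

The normalized design matrices converge to positive definite limits, and the dispersions are bounded below. Thus every prior satisfies

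$$\pi(\eta\mid\gamma)\le CW_\gamma(1+|\xi|)^{2d_\gamma}\pi(\tau)\pi(\rho).\tag{6}$$

Let $\mu(d\eta)=d\xi\,\pi(\rho)d\rho$. On compact sets, the local and MOM priors have $\mu$-density within constant factors of $W_\gamma\prod_{i\in\gamma}\omega_i^{2\iota}$.

**Lemma 1.** *Assume A1–A2 and fix $\gamma$. The maximizers of $M$ form a non-empty compact set. For any open set $U$ containing them, there is $c>0$ with*

$$\int_{U^c}e^{\ell}\pi(\eta\mid\gamma)\,d\eta\le W_\gamma e^{n(M^*_\gamma-c)}.$$

*Moreover, $\log p(\mathbf y,\mathbf s\mid\gamma)=nM_\gamma^*+\log W_\gamma+o_p(n)$.*

*Proof.* Let $z_+$ and $z_-$ denote positive and negative parts. From $\Phi(z)\le e^{-z_-^2/2}$ and $a_-\le(a+\rho e)_-+|e|$, we get, for all $\rho\in[-1,1]$,

$$m\le s\log\tau-Q,\qquad Q=\{(1-s)a_+^2+sa_-^2+se^2\}/8.\tag{7}$$

The function $Q$ is positively homogeneous of degree two in $\xi$, and $EQ>0$ on the unit sphere by A2. The uniform law of large numbers on that sphere gives $\ell/n\le(n_O/n)\log\tau-c|\xi|^2$, and $M$ satisfies the analogous bound. So outside a large compact set $\{|\xi|\le C,\ \tau\ge1/C\}$, both are at most $M_\gamma^*-1-c|\xi|^2/2$.

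On a compact set $\mathcal K$, $m$ is bounded above and upper semicontinuous. Hence $M$ is upper semicontinuous by Fatou's lemma. Wald's one-sided uniform law (Ferguson, 1996, Theorem 16(b)) gives $\limsup_n\sup_{\mathcal K}\ell/n\le\sup_{\mathcal K}M$ almost surely. With (6), this proves all claims except the lower bound on the marginal likelihood.

For that bound, we show that $M^*_\gamma$ is approached with $|\rho|<1$. Given a maximizer with $\rho=1$, decrease the outcome intercept by $\varepsilon$, replace $\alpha$ by $\rho\alpha$, and let $\rho\uparrow1$ and then $\varepsilon\downarrow0$. The argument of $\Phi$ on $\{s=1\}$ is at least $\rho\varepsilon/\sqrt{1-\rho^2}$, so $M\to M^*_\gamma$. The case $\rho=-1$ is symmetric. Now integrate over a small interior ball on which $M$ is close to $M_\gamma^*$. There $\ell/n\to M$ uniformly, and the ball has prior mass at least $cW_\gamma$. ∎

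### A.2 The likelihood near an admissible maximizer

**Lemma 2.** *Assume A1–A2 and let $\eta^*$ be admissible in $\gamma$. On every small enough neighbourhood $U$ of $\eta^*$ there is a function $N\ge0$, vanishing only at $\eta^*$, with the following properties.*

*(a) $\sup_U\{\ell(\eta)-\ell(\eta^*)+cnN(\eta)\}=O_p(1)$.*

*(b) $\mu\{N\le\varepsilon\}\le C\varepsilon^{\Lambda_\gamma}$ for all $\varepsilon>0$, and $\omega_i^2\le CN^{\nu_i}$ for null $i$.*

*(c) If $\varepsilon_n\to0$ and $n\varepsilon_n\ge1$, there are non-random sets $A_n\subset U$ with $\mu(A_n)\ge c\varepsilon_n^{\Lambda_\gamma}$, on which $\omega_i^2\ge c\varepsilon_n^{\nu_i}$ for null $i$. The $\mu$-average of $|\ell-\ell(\eta^*)|$ over $A_n$ is $O_p(n\varepsilon_n)$.*

*Proof for a stable maximizer.* Put $K=\max(4,k)$. By (5), $M$ is of class $C^K$, so the ridge is $C^{K-1}$ by the implicit function theorem. Its Taylor polynomial $\xi^\circ$ of degree $k/2$ satisfies $\xi^\circ(\delta)-\xi(\delta)=O(|\delta|^{k/2+1})$. Write

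$$\eta=(\xi^\circ(\delta)+h,\ \rho^*+\delta),\qquad N=|h|^2+\delta^k .$$

Let $\psi(\delta;u)=m(\xi^\circ(\delta),\rho^*+\delta;u)-m(\eta^*;u)$. Denote its Taylor coefficients at zero by $\psi_i(u)$, and their sample sums by $S_i$. Since $E\psi=-c_0\delta^k+o(\delta^k)$, we have $E\psi_i=0$ for $i<k$ and $E\psi_k=-c_0$.

For $i\le k/2$, (5) gives $E\psi_i^2<\infty$, so $S_i=O_p(n^{1/2})$. For $k/2<i<k$, it gives $E|\psi_i|^{k/i}<\infty$, so $S_i=o_p(n^{i/k})$ by the Marcinkiewicz–Zygmund law.

The gradient $V_n(\delta)=\nabla_\xi\ell(\xi^\circ(\delta),\rho^*+\delta)$ has mean $O(n|\delta|^{k/2+1})$. Its centred part is $O_p(n^{1/2})$ uniformly in $\delta$. Indeed, that part is bounded by its norm at zero plus the integral of the norm of its derivative, and both have expectation $O(n^{1/2})$ by (5) and A1.

Taylor's theorem and the uniform law of large numbers now give, on $U$,

$$\ell(\eta)-\ell(\eta^*)=\sum_{i=1}^{k-1}S_i\delta^i-nc_n\delta^k+h^\top V_n(\delta)-nh^\top H_nh.\tag{8}$$

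Here $c_n$ and the eigenvalues of $H_n$ depend on $\eta$ but lie in $[c,C]$. Stability has not been used so far. It is equivalent to $\psi_i=0$ almost surely for $i<k/2$, and so implies $S_i=O_p(n^{i/k})$ for all $i<k$.

Young's inequality applied to (8) then gives (a). The term $n\delta^{k+2}$ arising from $V_n$ is absorbed when $U$ is small. It also gives $|\ell-\ell(\eta^*)|\le O_p(1)(1+nN)$ uniformly on $U$.

The vector $h$ has dimension $d_\gamma+3$, and the change of variables has unit Jacobian. A null coefficient is $\omega_i^\circ(\delta)+h_i$, where $|\omega_i^\circ(\delta)|\asymp|\delta|^{o_i}$ if $o_i<k/2$ and $\omega_i^\circ(\delta)=O(|\delta|^{k/2})$ otherwise. This proves (b). For (c), take $\delta/\varepsilon_n^{1/k}\in[1,2]$ and every entry of $h/\varepsilon_n^{1/2}$ in $[C,C+1]$, with $C$ large.

*Proof for a sharp maximizer.* Take $\rho^*=1$ and put

$$t=\sqrt{1-\rho^2}/\rho,\qquad h=(\alpha/\rho,\theta,\tau)-\xi^*,\qquad\kappa=\tau/\tau^*,\qquad b=b(h).$$

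Let $\zeta$ consist of $\kappa-1$ and the differences $\zeta_j=\theta_j-\kappa\theta^*_j$, where $j$ runs over the intercept and the covariates common to both equations. Reading absent coefficients as zero,

$$b_j=(\alpha_j/\rho-\kappa\alpha_j^*)-(\theta_j-\kappa\theta_j^*).$$

So $h\mapsto(b,\zeta)$ is a linear bijection, with $\dim b=\bar d_\gamma+1$ and $\dim\zeta=d_\gamma-\bar d_\gamma+2$. Also $\mu(d\eta)\asymp t^{2\beta_+-1}dt\,db\,d\zeta$. Set $N=|\zeta|^2+|b|+t$.

A null coefficient whose covariate is in one equation only equals $-b_j$ or $\rho b_j$. If the covariate is in both, it equals $\zeta_j$ or $\rho(b_j+\zeta_j)$. This proves (b).

Next, $\ell(\eta)-\ell(\eta^*)=\ell_0(\xi)-\ell_0(\xi^*)+T_n$, where

$$T_n=\sum_{l=1}^ns_l\log\Phi\Big(\frac{\kappa R_l+b^\top v_{\gamma,l}}{t}\Big)\le0.$$

Put $\tilde h=\xi-\xi^*=h+O(t^2)$. Uniformly on $U$, and with $H_n$ bounded as in (8),

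$$\ell_0(\xi)-\ell_0(\xi^*)=-nG^\top b+O(nt^2)+O_p(n^{1/2})|\tilde h|-n\tilde h^\top H_n\tilde h.\tag{9}$$

Thus (a) follows once we show that, for some $c>0$ and small $U$,

$$\sup_U\{T_n-nG^\top b+cn(|b|+t)\}=O_p(1).\tag{10}$$

We use small powers of the likelihood on dyadic shells, in the manner of Ibragimov and Has'minskii (1981). Let $\mathcal Z=\{(b,t):t\ge0,\ 1\le|b|+t\le2\}$ and fix $(b_0,t_0)\in\mathcal Z$. Let $\mathcal B$ be the closed ball of radius $\varepsilon$ about this point, intersected with $\{t\ge0\}$. Define

$$\varphi(r,v)=\sup\big\{\Phi\{(\kappa r+b^\top v_\gamma)/t\}:\ |\kappa-1|\le\varepsilon,\ (b,t)\in\mathcal B\big\}.$$

By upper semicontinuity, $\varphi\downarrow\Phi\{(r+b_0^\top v_\gamma)/t_0\}$ as $\varepsilon\downarrow0$. Since $(1-\varphi^\varepsilon)/\varepsilon=\int_\varphi^1z^{\varepsilon-1}dz$, monotone convergence yields

$$J:=E\Big[f_0(v)\int_0^\infty\frac{1-\varphi^\varepsilon}{\varepsilon}\,dr\Big]\ \uparrow\ -D(b_0,t_0)-G^\top b_0 .$$

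As $D<0$, we can choose $\varepsilon$ and $c_1>0$ so that $J+\underline G\ge4c_1$, where $\underline G=\min_{\mathcal B}G^\top b$. Cover $\mathcal Z$ by finitely many such balls and take a common $c_1$. Shrink $U$ so that $|\kappa-1|$ is smaller than every radius.

Fix one ball and $\sigma>0$. For $(b,t)\in\sigma\mathcal B$ we have $T_n\le\bar T:=\sum_ls_l\log\varphi(R_l/\sigma,v_l)$. By independence,

$$Ee^{\varepsilon\bar T}\le\exp\Big\{-n\sigma E\int_0^\infty(1-\varphi^\varepsilon)f(\sigma r\mid v)\,dr\Big\}\le e^{-\varepsilon n\sigma(3c_1-\underline G)}.$$

The last step holds for all $\sigma$ below some $\sigma_0$, by Fatou's lemma. Markov's inequality gives

$$P\{\bar T>n\sigma(\underline G-2c_1)\}\le e^{-\varepsilon c_1n\sigma}.$$

Therefore $T_n-nG^\top b\le-c_1n(|b|+t)$ throughout $\sigma\mathcal Z$, except with probability at most $Ce^{-cn\sigma}$.

Sum these probabilities over $\sigma=2^iA/n\le\sigma_0$, $i\ge0$. The sum tends to zero as $A\to\infty$, uniformly in $n$. On the remaining region $|b|+t\le A/n$, the expression in (10) is at most $CA$, because $T_n\le0$. This proves (10), and hence (a).

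For (c), let $t$ and the entries of $b$ lie in $[\varepsilon_n,2\varepsilon_n]$, and the entries of $\zeta$ in $[\varepsilon_n^{1/2},2\varepsilon_n^{1/2}]$. The bounds on $\mu(A_n)$ and $\omega_i$ follow from the coordinates above. On $A_n$, (9) is uniformly $O_p(n\varepsilon_n)$. Since $f$ is bounded,

$$E|T_n|\le Cnt\,E\int_0^\infty-\log\Phi(\kappa r-C|v|)\,dr\le Cn\varepsilon_nE(1+|v|)^3 .$$

Fubini's theorem and Markov's inequality complete the proof. ∎

### A.3 Proofs of Proposition 1 and Corollary 1

*Local integrals.* Let $I_\gamma=\int_Ue^{\ell-\ell(\eta^*)}\pi(\eta\mid\gamma)\,d\eta$, with $U$ as in Lemma 2. Under the local and MOM priors,

$$I_\gamma\asymp_pW_\gamma n^{-\Lambda},\qquad\Lambda=\Lambda_\gamma+\iota\sum_{i\ \mathrm{null}}\nu_i.\tag{11}$$

For the upper bound, apply (a) and (b) on the shells $l-1\le nN<l$. This gives $I_\gamma\le O_p(1)W_\gamma\sum_{l\ge1}e^{-cl}(l/n)^\Lambda$. For the lower bound, apply Jensen's inequality on $A_n$ with $\varepsilon_n=1/n$.

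Under the eMOM and iMOM priors, the same argument gives $I_\gamma\asymp_pn^{-\Lambda_\gamma}$ if no coefficient is null. Otherwise, the prior's $\mu$-density on $U$ lies between $c\exp(-C\sum\omega_i^{-2})$ and $C\exp(-c\sum\omega_i^{-2})$, with sums over null $i$. Parts (a) and (b) give

$$\log I_\gamma\le O_p(1)-c\inf_{N>0}(nN+N^{-\nu}).$$

Jensen's inequality on $A_n$, with $\varepsilon_n=n^{-1/(1+\nu)}$, gives a lower bound of the same order. Thus

$$-\log I_\gamma\asymp_pn^{\nu/(1+\nu)}.\tag{12}$$

*Marginal likelihoods.* Dividing (a) by $n$ at a fixed $\eta\in U$ shows that

$$M(\eta^*)-M(\eta)\ge cN(\eta).\tag{13}$$

So admissible maximizers are isolated. If all maximizers in $\gamma$ are admissible, they are finitely many by compactness. Taking disjoint neighbourhoods, Lemma 1 gives

$$p(\mathbf y,\mathbf s\mid\gamma)=\{1+o_p(1)\}\sum_{\eta^*}e^{\ell(\eta^*)}I_\gamma(\eta^*).\tag{14}$$

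*Submodels.* Let $\eta^*$ be admissible in the full model, and let $\gamma$ contain its support. Sharpness passes to $\gamma$, because its function $D$ is a restriction of that of the full model.

In the interior case, the profile of $M$ in $\gamma$ is $C^K$, since its derivative is $\partial_\rho M$ evaluated on the ridge. By (13), it has an even order $k'\le k$. Again by (13), the ridge of $\gamma$ has $h=O(|\delta|^{k'/2})$ in the coordinates of the full model. Along this ridge,

$$m(\eta;u)-m(\eta^*;u)=\psi(\delta;u)+O(|h|)=O(|\delta|^{k'/2})$$

for almost every $u$. So $\eta^*$ is stable in $\gamma$.

*Conclusion.* If $\gamma$ strictly contains the support $\gamma^*$, then $\Lambda_\gamma>\Lambda_{\gamma^*}$. This follows from (2), since $0<1/k\le1/2$, or from (3). Equations (11), (12) and (14) now give part (i) and the last claim of part (ii).

A model that contains no maximizer of the full model has a strictly smaller maximum, because maxima are attained. Lemma 1 then gives the rest of (ii). It also shows that such models have vanishing posterior probability when $\log W_\gamma=o(n)$.

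For the corollary, take any remaining model that is not a support. By (11) and (12), each of its terms in (14) is negligible relative to the term for the same $\eta^*$ in the support of $\eta^*$. There are finitely many models and maximizers, so the corollary follows. ∎

*The Laplace approximation when $k=2$.* Take the local or MOM prior. Let $\tilde\eta$ be the posterior mode over a compact subset of $\{|\rho|<1\}$ whose interior contains the unique maximizer $\eta^*$. The bounds in the proof of Lemma 1 place $\tilde\eta$ in $U$. Comparing it with a point of $A_n$, for $\varepsilon_n=1/n$, gives

$$cn|\tilde\eta-\eta^*|^2-\iota\sum_{i\ \mathrm{null}}\log(n\tilde\omega_i^2)\le O_p(1).$$

Hence $\tilde\eta-\eta^*=O_p(n^{-1/2})$, and $|\tilde\omega_i|\asymp_pn^{-1/2}$ for null $i$ under the MOM prior. The negative Hessian of the log-posterior at $\tilde\eta$ then has all eigenvalues $\asymp_pn$. The Laplace approximation is therefore $\asymp_pe^{\ell(\eta^*)}W_\gamma n^{-\Lambda}$, as is the exact integral.

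### A.4 Proof of Proposition 2

A1 and A2 hold because $0<\Phi(a)<1$ and $y$ has a conditional density. Here $a$ and $e$ are evaluated at $\eta^*$, and $\lambda$, $\lambda'$, $\lambda''$ at $a$.

*Uniqueness.* Any maximizer gives the true law of $(s,sy)$ given $v$. We identify the parameters by cumulants, as in Song (2026). The law of $s$ determines $\alpha$. Given $s=1$ and $v$, the first three cumulants of $e$ are $\rho\lambda$, $1+\rho^2\lambda'$ and $\rho^3\lambda''$. The skewness of $y$ is thus strictly increasing in $\rho\in[-1,1]$, which determines $\rho$. The variance then determines $\tau$, and the mean determines $\theta$.

*The case $0<|\rho^*|<1$.* Suppose that the score vanishes almost surely in a direction $h$. Its value on $\{s=0\}$ gives $h_\alpha=0$. On $\{s=1\}$, it equals $h_\tau/\tau-eh_e$ plus $\lambda(z)$ times an affine function of $y$, in the notation of Appendix A.1. Let $y$ diverge so that $z\to\infty$. The second part tends to zero, so the polynomial $h_\tau/\tau-eh_e$ vanishes identically, and $h_\tau=0$, $h_\theta=0$. What remains is a non-zero multiple of $h_\rho\lambda(z)(e+\rho a)$, so $h_\rho=0$. The information is non-singular, and $k=2$.

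*The case $\rho^*=0$.* The scores for $\alpha$ are functions of $(s,v)$. Those for $(\theta,\tau)$ span the same space as $s\,e\,x_\gamma$ and $s(e^2-1)$. The score for $\rho$ is $s\lambda e$. Hence $k=2$ unless $\lambda=x_\gamma^\top\vartheta$ almost surely for some $\vartheta$.

In that event we remove the dependent scores by reparametrization, following Lee and Chesher (1986) and Rotnitzky et al. (2000). Let $\bar\lambda'=E[\lambda'\mid s=1]$ and $\kappa=1+\bar\lambda'\delta^2/2$, and consider the curve

$$\alpha=\alpha^*,\qquad\theta=\kappa\theta^*-\delta\vartheta,\qquad\tau=\kappa\tau^*,\qquad\rho=\delta .$$

On it the residual is $\kappa e+\delta\lambda$, and the argument of $\Phi$ is

$$a+\delta\kappa e+\delta^2(\lambda+a/2)+\delta^3\kappa e/2+O(\delta^4).$$

Using $\lambda'=-\lambda(a+\lambda)$ and $\lambda''=-\lambda-\lambda'(a+2\lambda)$, the log-likelihood ratio along the curve is

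$$\psi(\delta)=s\Big\{\frac{\delta^2}{2}(\lambda'-\bar\lambda')(e^2-1)+\frac{\delta^3}{6}\lambda''(e^3-3e)\Big\}+O(\delta^4).$$

Since $\lambda''>0$, the first non-zero coefficient $\psi_j$ has $j=2$ if $a$ is not constant, and $j=3$ if it is. In both cases $\psi_j$ is orthogonal to all scores for $\xi$.

Along the curve, $E[e^\psi\mid v]=1$ and $E[e^\psi\nabla_\xi m\mid v]=0$. Gaussian tails allow us to differentiate these identities at $\delta=0$, and (5) allows us to average the results over $v$. We obtain

$$M(\eta^*)-M=\tfrac12E[\psi_j^2]\,\delta^{2j}+o(\delta^{2j}),$$

$$\nabla_\xi M=-\delta^jE[\psi_j\nabla_\xi m(\eta^*)]+O(|\delta|^{j+1})=O(|\delta|^{j+1}).$$

The curve is therefore within $O(|\delta|^{j+1})$ of the ridge, and $\eta^*$ is stable of order $2j$. A null outcome coefficient with $\vartheta_i\ne0$ has $o_i=1$. Every other null coefficient has $o_i=j$.

In the collinear case, $a$ is not constant, so $\gamma$ has order 4 while $\gamma^*$ has order 2. Exactly $\Delta_\lambda$ of the $\nu_i$ equal $1/2$, and the others equal 1. In the other cases with $\rho^*=0$, the two orders agree and all $\nu_i=1$.

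*The case $\rho^*=1$.* Here $s=1\{R>0\}$ and $f(r\mid v)=\phi(r-a)$ for $r>0$. Given $v$, the means of $(1-s)\lambda(-a)$, $se$ and $s(1-e^2)$ are $\phi(a)$, $\phi(a)$ and $a\phi(a)$. Substituting into $\nabla M_0$ gives $G=E[\phi(a)v_\gamma]$. For $t>0$ and standard normal $Z$, the inequality $\log\Phi<\Phi-1$ yields

$$\int_0^\infty\log\Phi\Big(\frac{r+b^\top v_\gamma}{t}\Big)dr<-E_Z(tZ-b^\top v_\gamma)_+\le b^\top v_\gamma .$$

So $D(b,t)<0$. For $t=0$ and $b\neq0$, either $P(b^\top v_\gamma<0)>0$ and $D=-\infty$, or $D=-E[\phi(a)b^\top v_\gamma]<0$. Thus $\eta^*$ is sharp. The case $\rho^*=-1$ is symmetric.

The table follows by inserting these values in (2), (3) and Proposition 1. ∎

### A.5 Proof of Proposition 3

A superscript 1 refers to $F_1$. A1 and A2 carry over to $F_0$. By (7), the maximizers of $M$ lie in a compact set that does not depend on small $\varepsilon$. On this set $m\le C$, so $M\le(1-\varepsilon)M^1+C\varepsilon$. Also $M(\eta^1)\ge M^1(\eta^1)-C\varepsilon$. All maximizers therefore tend to $\eta^1$ as $\varepsilon\to0$, uniformly in $L$.

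Use the coordinates $(\zeta,b,t)$ at $\eta^1$. By (10) and the law of large numbers,

$$M-M_0\le(1-\varepsilon)(M^1-M^1_0)\le(1-\varepsilon)\{b^\top G^1-c(|b|+t)\}.$$

The gradient of $M_0$ in $(b,t)$ is arbitrarily close to $(-G^1,0)$ when $\varepsilon$ and the neighbourhood are small. Hence

$$M(\zeta,b,t)\le M(\zeta,0,0)-c(|b|+t)/2.$$

So every maximizer has $b=0$ and $t=0$, and strict concavity of $M_0$ gives uniqueness.

At the maximizer, $R=\kappa R^1$ and the map $b(\cdot)$ is unchanged. Moreover $\kappa\to1$ and $G\to G^1$ as $\varepsilon\to0$. The first two sharpness conditions follow from the assumptions on $L$, and

$$D(b,t)\le\kappa^{-1}(1-\varepsilon)D^1(b,t)+o(1)|b|.$$

The function $D^1$ is negative, positively homogeneous of degree one and upper semicontinuous, so $D^1\le-c(|b|+t)$. Thus $D<0$ for small $\varepsilon$. ∎

### A.6 Proof of Proposition 4

(i) The mechanism is that of the non-renormalizable example in Watanabe (2010). In the full model $\gamma$, let $j<k/2$ be the first index for which $\psi_j$ is not almost surely zero. Then $Z_n=n^{-1/2}S_j$ has a centred, non-degenerate normal limit.

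Take $A_n$ as in the interior proof of Lemma 2, with $\varepsilon_n=1/n$. By (8), uniformly on $A_n$,

$$\ell-\ell(\eta^*)=n^{1/2-j/k}\{Z_n(n^{1/k}\delta)^j+o_p(1)\}.$$

The prior mass of $A_n$ is at least a negative power of $n$, and (11) and (14) apply to $\gamma^*$. So, on $\{Z_n>0\}$,

$$\log B_{\gamma,\gamma^*}\ge n^{1/2-j/k}\{Z_n+o_p(1)\}.$$

This proves (i). If $j$ is odd, reversing the sign of $\delta$ covers $\{Z_n<0\}$, and then $\pi(\gamma^*\mid\mathbf y,\mathbf s)\to0$ in probability.

(ii) Let $x=w=(1,z)$, where $z$ takes the values $0,1,2$ with probabilities $(1-\varepsilon)/2$, $(1-\varepsilon)/2$, $\varepsilon$. Let $P(s=1\mid z)=\Phi(z)$, and evaluate $\lambda$ and $\lambda'$ at $z$. Let $\Pi$ be the least-squares projection onto $x$ given $s=1$, and $\bar\lambda'=E[\lambda'\mid s=1]$. Take

$$y\mid z,\,s=1\ \sim\ N\{0,\,1+\chi(\lambda'-\bar\lambda')\},\qquad\chi=\frac{E[s(\lambda-\Pi\lambda)^2]}{E[s(\lambda'-\bar\lambda')^2]}.$$

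As $\varepsilon\to0$ we have $\chi\to0$, so the variances are positive for small $\varepsilon$. At $\rho=0$, $M$ is maximized by $\alpha=(0,1)$, $\theta=0$, $\tau=1$. Call this point $\eta^*$.

The profile of $M$ is even in $\rho$, by the symmetry of $y$. At $\eta^*$,

$$M_{\rho\rho}=E[s\{\lambda'(y^2-1)-\lambda^2\}],\qquad M_{\rho\theta}=-E[s\lambda x],\qquad M_{\theta\theta}=-E[sxx^\top],$$

and the mixed derivatives between $(\rho,\theta)$ and $(\alpha,\tau)$ vanish. The second derivative of the profile at zero is therefore

$$\chi E[s(\lambda'-\bar\lambda')^2]-E[s(\lambda-\Pi\lambda)^2]=0.\tag{15}$$

For $\varepsilon=0$ the model is correct, and Appendix A.4 shows that $\eta^*$ is the unique maximizer, of order 4. As $\varepsilon\to0$, the densities converge pointwise, and the maximizers stay in a compact set by (7). By Fatou's lemma they converge to $\eta^*$.

By (5) and the implicit function theorem, the profiles converge in $C^4$ near zero. Their fourth derivatives are thus negative on a fixed interval, while their first three derivatives vanish at zero. For small $\varepsilon>0$, $\eta^*$ is therefore the unique maximizer, and it has order 4.

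The derivative of $m$ along the ridge is $\psi_1=s(\lambda-\Pi\lambda)y$. It is not zero, because $\lambda$ is strictly convex and $z$ takes three values. So $j=1$. In $\gamma^*$, the operator $\Pi$ on the left side of (15) is replaced by the projection onto constants. That side is then negative for small $\varepsilon$, so $\eta^*$ has order 2 in $\gamma^*$. The case of odd $j$ in (i) now applies. ∎
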